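\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\B}[1]{\lbrack #1\rbrack}
\newcommand{\DB}[1]{\langle #1\rbrack}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\f}{\varphi}
\newcommand{\tot}{\leftrightarrow}
\newcommand{\K}{\mathsf{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Completeness for Structured Intensional Groups\\ by Reduction to $\K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal epistemic logic of structured intensional groups has modalities for
``everyone in the group believes'' and ``someone in the group believes'', indexed
by terms of an arbitrary algebraic signature. B\'ilkov\'a and Sedl\'ar obtain its
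completeness from an ultrafilter representation of two-sorted algebras. We give a
short proof by translation: two provable equivalences rewrite every valid formula
into an instance of a theorem of the ordinary multimodal logic $\K$. We count
monotonicity of the ``someone'' modality among the rules. The original paper uses
it as a derived rule, but we show that it has to be postulated. Relational
completeness for unions and for composition of groups follows.
\end{abstract}

\section{Introduction}

One can know that some referee of a paper believes its proof to be wrong without
knowing who the referees are. A group such as ``the referees'' is
\emph{intensional}: it has different members in different possible worlds. This
matters for axiomatization. For a fixed finite group of named agents, ``everyone
believes'' is a conjunction of normal modalities and ``someone believes'' is a
disjunction of them, so that nothing beyond the multimodal logic $\K$ is needed.
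An intensional group comes with no list of members over which to form the
conjunction or the disjunction.

Grove and Halpern \cite{GH} axiomatized the two modalities for knowledge and
non-rigid names. Their canonical model supplies a witnessing agent for each
formula that someone knows. Padmanabha and Ramanujam \cite{PR} give a direct
proof of this kind for a single non-empty group, using maximal consistent sets, a
two-part existence lemma and a truth lemma. B\'ilkov\'a, Christoff and Roy
\cite{BCR} develop neighborhood and ultrafilter versions of the construction, and
a finite version for common knowledge. As they note, the same two modalities occur
in Brown's logic of ability \cite{Brown}, for which Lellmann \cite{Lellmann} gives
a nested sequent calculus. The recent general treatment of bundled modalities by
Ding and Yang \cite{DY}, which covers ``someone knows'' for a fixed group, also
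proceeds through canonical models.

B\'ilkov\'a and Sedl\'ar \cite{BS} let the groups form an algebra of an arbitrary
signature. Their main theorem \cite[Theorem~1]{BS} is the completeness of the
minimal logic in this setting. Its proof passes from the logic to a two-sorted
Lindenbaum algebra, then to the ultrafilter frame of that algebra, and then to the
complex algebra of that frame. A separate filter argument for each modality shows
that the canonical map is a morphism.

In this paper we prove the same theorem, with its monotonicity rule made explicit
(Section~\ref{sec:frames}), by observing that the missing list of members can be
read off the formula to be proved. Regard each subformula $\theta$ as an agent.
Let the formula ``someone in $\alpha$ believes $\theta$'' express that this agent
belongs to $\alpha$, and let ``everyone in $\alpha$ believes $\theta\to\f$''
express that this agent believes $\f$. The two modalities are then
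\emph{provably equivalent} to the usual conjunction and disjunction over the
members, and completeness is inherited from $\K$
(Subsection~\ref{sec:reduction}). No canonical model of the group logic is built,
and the argument needs no algebraic representation, maximal consistent sets or
prime filter theorem. The only outside result is the weak completeness of $\K$,
whose finite textbook proof is included in the Appendix. Two of the special cases
in \cite{BS} are then derived in their relational form (Section~\ref{sec:cases}).

The use of formulas to index witnesses is taken from \cite{GH,PR}, and our
relations $r_{\alpha,\theta}$ are analogues, in an arbitrary Kripke model, of those
in \cite[Definition~8]{BS}. Proving completeness by provable rewriting is familiar
from public announcement logic \cite{Plaza}. Translations of non-normal into normal
modal logics are also well known \cite{GasquetHerzig,KW}; see \cite{Yago} for recent
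work on importing completeness along translations. The usual translation of a
monotone modality introduces new operators and treats neighborhoods as points.
Ours stays in the original language, so the logic itself can prove a formula
equivalent to its translation. This is the step that, to our knowledge, is new.

\section{Frames and logics for structured groups}\label{sec:frames}

We recall the setting of \cite{BS}. Fix an algebraic signature $\Sigma$. For a
binary relation $r$ we write $r(w)=\{u\mid (w,u)\in r\}$.

\begin{definition}[\bfseries Language]
Terms and formulas are generated from denumerably many group variables
$\mathtt{a}$ and propositional variables $\mathtt{p}$ by
\[
\alpha ::= \mathtt{a}\mid o(\alpha_1,\dots,\alpha_n)\quad(o\in\Sigma),
\qquad
\f ::= \mathtt{p}\mid\neg\f\mid\f\land\f\mid\B{\alpha}\f\mid\DB{\alpha}\f .
\]
\end{definition}

The modality $\B{\alpha}$ stands for ``everyone in $\alpha$ believes'' and
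$\DB{\alpha}$ for ``someone in $\alpha$ believes''. The symbols
$\top,\bot,\lor,\to,\tot$ are the usual abbreviations.

\begin{definition}[\bfseries Relational model]
A \emph{relational $\Sigma$-frame} $(W,R,\mathbf G)$ consists of a non-empty set
$W$, a set $R$ of binary relations on $W$, and a $\Sigma$-algebra $\mathbf G$ whose
elements are functions $W\to 2^R$. A \emph{relational $\Sigma$-model} adds values
$\sem{\mathtt a}\in\mathbf G$ and $\sem{\mathtt p}\subseteq W$. Terms are evaluated
in $\mathbf G$, negation and conjunction by complement and intersection, and
\begin{align*}
\sem{\B{\alpha}\f}&=\{w\mid r(w)\subseteq\sem{\f}\text{ for all }r\in\sem{\alpha}(w)\},\\
\sem{\DB{\alpha}\f}&=\{w\mid r(w)\subseteq\sem{\f}\text{ for some }r\in\sem{\alpha}(w)\}.
\end{align*}
A formula $\f$ is \emph{valid} in the model if $\sem{\f}=W$.
\end{definition}

\begin{definition}[\bfseries Logic]\label{def:logic}
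A \emph{$\Sigma$-logic} is a set of formulas that contains all instances of
classical tautologies and of
\begin{gather}
\B{\alpha}(\f\to\psi)\to(\B{\alpha}\f\to\B{\alpha}\psi),\tag{K}\\
\neg\B{\alpha}\bot\to\DB{\alpha}\top,\tag{A1}\\
\DB{\alpha}\f\land\B{\alpha}\psi\to\DB{\alpha}(\f\land\psi),\tag{A2}
\end{gather}
and is closed under Modus Ponens and the rules
\[
(\mathrm{Nec})\ \frac{\f}{\B{\alpha}\f}
\qquad\qquad
(\mathrm{Mon})\ \frac{\f\to\psi}{\DB{\alpha}\f\to\DB{\alpha}\psi}.
\]
We write $\vdash\f$ if $\f$ belongs to the smallest $\Sigma$-logic.
\end{definition}

\begin{remark}
The rule (Mon) is not listed in \cite[Definition~5]{BS}. A footnote to that
definition asserts closure under a rule which includes (Mon), and the completeness
proof there relies on it. However, (Mon) does not follow from the other postulates.
Let $v$ be a Boolean valuation of formulas with $v(\B{\alpha}\f)=1$ and
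$v(\DB{\alpha}\f)=1-v(\f)$ for all $\alpha,\f$. The formulas of value $1$ include
all the axioms and are closed under Modus Ponens and (Nec), but the valid formula
$\DB{\alpha}\bot\to\DB{\alpha}\top$ has value $0$. Thus completeness fails without
(Mon), and Definition~\ref{def:logic} describes the logic actually used in \cite{BS}.
\end{remark}

\subsection{Reduction to $\K$}\label{sec:reduction}

Call the propositional variables and all formulas of the form $\DB{\alpha}\theta$
\emph{letters}. Every formula is built from letters by $\neg$, $\land$ and the boxes
$\B{\alpha}$ in exactly one way, so it can be read as an ordinary multimodal formula.

\begin{definition}[\bfseries Kripke model]
A \emph{Kripke model} consists of a non-empty set $W$, a binary relation $Q_\alpha$
on $W$ for each term $\alpha$, and an arbitrary set $V(\ell)\subseteq W$ for each
letter $\ell$. We put $w\Vdash\ell$ iff $w\in V(\ell)$, treat $\neg$ and $\land$
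classically, and put $w\Vdash\B{\alpha}\f$ iff $u\Vdash\f$ for all $u\in Q_\alpha(w)$.
\end{definition}

On this reading terms are mere indices and $\DB{\alpha}\theta$ is an unanalyzed
atom. The following is therefore just the weak completeness of $\K$
\cite[Chapter~3]{FHMV}; a proof is recalled in Appendix~\ref{ap:K}.

\begin{fact}[\bfseries Completeness of $\K$]\label{fact:K}
A formula true at every world of every Kripke model is derivable from tautologies
and $(\mathrm K)$ by Modus Ponens and $(\mathrm{Nec})$.
\end{fact}

Fix a finite set $\Theta$ of formulas with $\top\in\Theta$. Its elements will serve
as agents.

\begin{lemma}[\bfseries Expansion]\label{lem:expansion}
For every term $\alpha$ and every $\f\in\Theta$,
\begin{align}
\vdash\ \B{\alpha}\f&\tot\bigwedge_{\theta\in\Theta}
   \bigl(\DB{\alpha}\theta\to\B{\alpha}(\theta\to\f)\bigr),\label{eq:E}\\
\vdash\ \DB{\alpha}\f&\tot\bigvee_{\theta\in\Theta}
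   \bigl(\DB{\alpha}\theta\land\B{\alpha}(\theta\to\f)\bigr).\label{eq:S}
\end{align}
\end{lemma}

\begin{proof}
\eqref{eq:E} By (K) and (Nec), $\B{\alpha}$ is monotone, so $\B{\alpha}\f$ implies
each conjunct. Conversely, the conjunct for $\theta=\top$ gives
$\DB{\alpha}\top\to\B{\alpha}\f$, while $\neg\DB{\alpha}\top$ implies
$\B{\alpha}\bot$ by (A1), and hence also $\B{\alpha}\f$.

\eqref{eq:S} Since $\vdash\B{\alpha}(\f\to\f)$, the formula $\DB{\alpha}\f$ implies
the disjunct for $\theta=\f$. Conversely, the disjunct for $\theta$ implies
$\DB{\alpha}(\theta\land(\theta\to\f))$ by (A2), and hence $\DB{\alpha}\f$ by (Mon).
\end{proof}

\begin{definition}[\bfseries Translation]
The map $\f\mapsto\f^*$ fixes propositional variables, commutes with $\neg$ and
$\land$, and satisfies
\[
(\B{\alpha}\f)^*=\bigwedge_{\theta\in\Theta}
   \bigl(\DB{\alpha}\theta\to\B{\alpha}(\theta\to\f^*)\bigr),
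\qquad
(\DB{\alpha}\f)^*=\bigvee_{\theta\in\Theta}
   \bigl(\DB{\alpha}\theta\land\B{\alpha}(\theta\to\f^*)\bigr).
\]
The formulas $\theta$ and $\DB{\alpha}\theta$ on the right are left untranslated.
\end{definition}

\begin{lemma}[\bfseries Transfer of validity]\label{lem:transfer}
If $\chi$ is valid in all relational $\Sigma$-models, then $\chi^*$ is true at every
world of every Kripke model.
\end{lemma}

\begin{proof}
Take a Kripke model. For each term $\alpha$, add an isolated world $w_\alpha$ at
which $\DB{\alpha}\top$ is the only true letter. This does not affect truth at the
old worlds. In the enlarged model $(W,(Q_\alpha)_\alpha,V)$ put
\[
r_{\alpha,\theta}=\{(w,u)\in Q_\alpha\mid u\Vdash\theta\},
\qquad
g_\alpha(w)=\{r_{\alpha,\theta}\mid\theta\in\Theta,\ w\Vdash\DB{\alpha}\theta\}.
\]
Since $g_\beta(w_\alpha)\neq\emptyset$ exactly when $\beta=\alpha$, the functions
$g_\alpha$ are pairwise distinct. They therefore form a $\Sigma$-algebra $\mathbf G$
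under $o^{\mathbf G}(g_{\alpha_1},\dots,g_{\alpha_n})=g_{o(\alpha_1,\dots,\alpha_n)}$.
On the frame $(W,2^{W\times W},\mathbf G)$ let $\sem{\mathtt p}=V(\mathtt p)$ and
$\sem{\mathtt a}=g_{\mathtt a}$, so that $\sem{\alpha}=g_\alpha$ for all $\alpha$.

We show by induction on $\f$ that $w\in\sem{\f}$ iff $w\Vdash\f^*$. Variables and
Boolean connectives are immediate. If the claim holds for $\f$, then
\[
r_{\alpha,\theta}(w)\subseteq\sem{\f}
\quad\text{iff}\quad
w\Vdash\B{\alpha}(\theta\to\f^*).
\]
Quantifying universally over the $\theta\in\Theta$ with $w\Vdash\DB{\alpha}\theta$
gives the claim for $\B{\alpha}\f$, and quantifying existentially gives it for
$\DB{\alpha}\f$. As $\sem{\chi}=W$, the formula $\chi^*$ is true at every world.
\end{proof}

\begin{theorem}[\bfseries Completeness]\label{thm:main}
For every signature $\Sigma$, a formula $\chi$ belongs to the smallest
$\Sigma$-logic (Definition~\ref{def:logic}) iff it is valid in all relational
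$\Sigma$-models.
\end{theorem}

\begin{proof}
For soundness, note that in any model $\B{\alpha}$ is the ordinary box of the
relation $w\mapsto\bigcup_{r\in\sem{\alpha}(w)}r(w)$, which accounts for (K) and
(Nec). If $\B{\alpha}\bot$ fails at $w$, then $\sem{\alpha}(w)\ne\emptyset$, which
gives (A1). For (A2) and (Mon), a relation witnessing $\DB{\alpha}\f$ also witnesses
the consequent.

Now let $\chi$ be valid, and let $\Theta$ consist of $\top$ and all subformulas of
$\chi$, including those inside letters. By Lemma~\ref{lem:transfer} and
Fact~\ref{fact:K}, $\vdash\chi^*$. Moreover, $\vdash\f\tot\f^*$ for every subformula
$\f$ of $\chi$, by induction: in the modal steps, apply Lemma~\ref{lem:expansion}
and replace $\f$ by its equivalent $\f^*$ in each $\B{\alpha}(\theta\to\f)$, using
(K) and (Nec). Hence $\vdash\chi$.
\end{proof}

\begin{remark}
Any proof of Theorem~\ref{thm:main} also proves the completeness of $\K$. Indeed, a
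Kripke-valid formula without $\DB{\,}$ is valid in all relational $\Sigma$-models,
since $\B{\alpha}$ is an ordinary box there. Replacing every letter
$\DB{\alpha}\theta$ by $\top$ in its derivation yields a derivation in $\K$. The two
lemmas above are all that is needed beyond this classical special case.
\end{remark}

\section{Special cases}\label{sec:cases}

When the group operations can be eliminated by axioms, Theorem~\ref{thm:main} gives
completeness without a further model construction. This applies to two of the three
special cases in \cite{BS}. All logics below include (Mon).

\subsection{Unions and composition}

\begin{definition}[\bfseries JS-frames and their logic]
A \emph{relational js-frame} is a relational $\{+,0\}$-frame with $0(w)=\emptyset$
and $(f+g)(w)=f(w)\cup g(w)$. The logic $LSL$ is the smallest $\{+,0\}$-logic
containing all instances of
\begin{align*}
\B{0}\f&\tot\top, & \B{\alpha+\beta}\f&\tot\B{\alpha}\f\land\B{\beta}\f,\\
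\DB{0}\f&\tot\bot, & \DB{\alpha+\beta}\f&\tot\DB{\alpha}\f\lor\DB{\beta}\f.
\end{align*}
\end{definition}

A \emph{variant} of $g:W\to2^R$ is a relation $q$ on $W$ with
$q(u)\in\{s(u)\mid s\in g(u)\}$ whenever $g(u)\neq\emptyset$, and with
$q(u)=\emptyset$ otherwise. We write $r\circ q$ for $r$ followed by $q$.

\begin{definition}[\bfseries Rum-frames and their logic]
A \emph{relational rum-frame} is a relational $\{\cdot,1\}$-frame with
$1(w)=\{\mathrm{id}_W\}$ and
$(f\cdot g)(w)=\{r\circ q\mid r\in f(w),\ q\text{ a variant of }g\}$. The logic
$LRUM$ is the smallest $\{\cdot,1\}$-logic containing all instances of
\begin{align*}
\B{1}\f&\tot\f, & \B{\alpha\cdot\beta}\f&\tot\B{\alpha}\B{\beta}\f,\\
\DB{1}\f&\tot\f, & \DB{\alpha\cdot\beta}\f&\tot
   \DB{\alpha}(\neg\DB{\beta}\top\lor\DB{\beta}\f).
\end{align*}
\end{definition}

\begin{theorem}[\bfseries Unions and composition]\label{thm:cases}
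A formula belongs to $LSL$ iff it is valid in all models on relational js-frames.
A formula belongs to $LRUM$ iff it is valid in all models on relational rum-frames.
\end{theorem}

These are the relational parts of \cite[Theorems 3 and 4]{BS}. The proof is in
Appendix~\ref{ap:cases}.

\subsection{Distributed knowledge}

The third case in \cite{BS} concerns js-frames with reflexive relations and a
further operation $^\cap$. Here $f^\cap(w)$ consists of the $r\in R$ such that
$r(w)=\bigcap_{s\in X}s(w)$ for some non-empty $X\subseteq f(w)$. We do not recover
\cite[Theorem~5]{BS}, because its logic has an unsound rule, namely the one that
infers $\DB{\alpha^\cap}\f\to\DB{\beta^\cap}\f$ from
$\DB{\alpha}\f\to\DB{\beta}\f$.

To see this, take $\f=\mathtt p\land\neg\DB{\mathtt a}\mathtt p$, as in Fitch's
argument \cite{Fitch}. The formula $\DB{\mathtt a}\f$ implies
$\DB{\mathtt a}\mathtt p$ by monotonicity and $\neg\DB{\mathtt a}\mathtt p$ by
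reflexivity, so $\DB{\mathtt a}\f\to\DB{0}\f$ is valid on these frames. Now let
$W=\{w,u_1,u_2\}$, let $R$ consist of all reflexive relations and $\mathbf G$ of all
functions $W\to2^R$, and put $\sem{\mathtt p}=\{w\}$ and
$\sem{\mathtt a}(w)=\{r_1,r_2\}$ with $r_i(w)=\{w,u_i\}$. Then
$\sem{\f}=\{w\}=r_1(w)\cap r_2(w)$. Thus $\DB{\mathtt a^\cap}\f$ holds at $w$, while
$\DB{0^\cap}\f$ does not.

\section{Further work}

The translation depends on a finite set of formulas. It is suited to the
completeness theorem, and does not give the representation of arbitrary algebras
studied in \cite{BS}. It would be interesting to know whether a similar reduction
can import completeness from the standard logics of common and distributed
knowledge. The latter would require control over intersections of the relations
$r_{\alpha,\theta}$.

\appendix
\section{Appendix}

\subsection{Proof of Fact~\ref{fact:K} (Completeness of $\K$)}\label{ap:K}

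\begin{proof}
This is the standard finite argument. Derivability and consistency refer here to
$\K$. Let $\chi$ be underivable and let $\Phi$ be its finite set of subformulas,
with letters counted as atomic. Call a pair $(A,B)$ of subsets of $\Phi$ consistent
if $\bigwedge A\to\bigvee B$ is underivable, and let $W$ be the set of
$w\subseteq\Phi$ such that $(w,\Phi\setminus w)$ is consistent. For each consistent
$(A,B)$, some $w\in W$ contains $A$ and is disjoint from $B$, since the remaining
members of $\Phi$ can be added to one side or the other, one at a time, preserving
consistency. In particular, some $w\in W$ omits $\chi$.

Put $V(\ell)=\{w\in W\mid\ell\in w\}$, $A_{\alpha,w}=\{\psi\mid\B{\alpha}\psi\in w\}$
and $Q_\alpha(w)=\{u\in W\mid A_{\alpha,w}\subseteq u\}$. We show by induction that
$w\Vdash\f$ iff $\f\in w$, for $\f\in\Phi$. For letters this is the definition, and
the Boolean cases follow from consistency. If $\B{\alpha}\f\in w$, then every
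$u\in Q_\alpha(w)$ contains $\f$. If $\B{\alpha}\f\in\Phi\setminus w$, then
$(A_{\alpha,w},\{\f\})$ is consistent, since otherwise (K) and (Nec) would derive
$\bigwedge w\to\B{\alpha}\f$. So some $u\in Q_\alpha(w)$ omits $\f$. This completes
the induction, and $\chi$ is false at some world.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cases} (Unions and composition)}\label{ap:cases}

\begin{proof}
The postulates of Definition~\ref{def:logic} are sound in each model, and the
axioms for $0$, $+$ and $1$ restate the definitions of these operations. For
composition, fix $r\in\sem{\alpha}(w)$. We have $(r\circ q)(w)\subseteq\sem{\f}$ iff
$q(u)\subseteq\sem{\f}$ for all $u\in r(w)$. The values of a variant $q$ of
$\sem{\beta}$ can be chosen independently at different worlds, by the axiom of
choice. Hence the inclusion holds for every variant iff
$r(w)\subseteq\sem{\B{\beta}\f}$, and for some variant iff
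$r(w)\subseteq\sem{\neg\DB{\beta}\top\lor\DB{\beta}\f}$. Quantifying over $r$ gives
the two axioms.

For completeness, let $L$ be either logic, and call a formula \emph{flat} if all its
modalities are indexed by group variables. By (K), (Nec) and (Mon), $L$ admits
replacement of equivalents. Induction on $\alpha$ shows that $\B{\alpha}\f$ and
$\DB{\alpha}\f$ have flat $L$-equivalents for every flat $\f$: apply the axiom for
the outermost operation, and then the induction hypothesis to the resulting
modalities, innermost first. By induction on formulas, every $\chi$ therefore has a
flat $L$-equivalent $\chi'$.

If $\chi\notin L$, then $\nvdash\chi'$, so by Theorem~\ref{thm:main} the formula
$\chi'$ fails in some relational model. Keep its set $W$ and the values of all
variables. Enlarge $R$ to $2^{W\times W}$, and replace $\mathbf G$ by the algebra of
all functions $W\to2^R$ with the js-operations or the rum-operations, respectively.
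The truth of a flat formula depends only on $W$ and the values of variables, so
$\chi'$ still fails. By soundness, $\chi$ fails in the new model as well.
\end{proof}

\end{document}
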